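\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reach}{\mathcal{R}each_T}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\Rank}{Rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Controllability in law for mean-field dynamics with reduced-rank coefficients: a criterion and a minimal time}
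\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. We characterize the linear mean-field stochastic differential equations, with constant coefficients, scalar noise and square-integrable controls, whose reachable terminal laws are dense in the $2$-Wasserstein space. No rank assumption is made. The criterion consists of two range conditions and a lower bound $T\geq T_*$ on the horizon. After an algebraic reduction, the control may miss one direction of the noise, but not two. If it misses one, the drift must sweep the remaining hyperplane through the whole space; then $T_*$ is positive and is determined by the zeros of the solutions of a scalar differential equation. When the state-dependent noise can be cancelled by feedback and $T>T_*$, we also prove an exact statement: every law with finite second moment that charges no Lipschitz hypersurface is reached from a suitable initial point. For instance, controlling only the intensity of the noise on the velocity of a harmonic oscillator generates all planar densities with finite second moment if and only if the horizon is at least half a period.

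\section{Introduction}
Let $W$ be a one-dimensional Brownian motion on a probability space $(\Omega,\F,\PP)$, and let $\mathbb{F}=(\F_t)_{t\ge0}$ be the completed filtration it generates. We study the laws that can be produced at a time $T>0$ by the mean-field system
\begin{equation}\label{SDE}
\begin{aligned}
dX(t)={}&\big(A_1X(t)+A_2\E[X(t)]+B_1u(t)+B_2\E[u(t)]\big)dt\\
&+\big(C_1X(t)+C_2\E[X(t)]+D_1u(t)+D_2\E[u(t)]\big)dW(t),\qquad X(0)=x\in\R^d.
\end{aligned}
\end{equation}
The matrices $A_j,C_j\in\R^{d\times d}$ and $B_j,D_j\in\R^{d\times n}$ are arbitrary, and the control $u$ is progressively measurable and square integrable. Every square-integrable $\F_T$-measurable \emph{random vector} is a terminal value of \eqref{SDE} if and only if
\begin{equation}\label{fullrank}
\Rank(D_1)=\Rank(D_1+D_2)=d,
\end{equation}
see \cite{G14,GLZ,AGW}. This is a severe requirement, and Goreac, Li and Zhang \cite{GLZ} proposed to prescribe only the \emph{law} of $X(T)$ when it fails. They treated normal laws, for systems that can produce no others. They also defined approximate terminal controllability in law (ATCL) for general targets, and left the study of such notions open. We answer three questions that their proposal raises.
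\begin{enumerate}
\item[\textbf{Q1.}] When \eqref{fullrank} fails, what can prevent the reachable laws from being dense? Does the horizon matter?
\item[\textbf{Q2.}] Can a noise confined to a proper subspace generate, exactly, every centered density with finite second moment?
\item[\textbf{Q3.}] Which systems \eqref{SDE} are controllable in law?
\end{enumerate}

\subsection{State of the art}
For random targets, Peng \cite{Peng} found the full-rank condition on the noise. Its mean-field form \eqref{fullrank} is sufficient by Goreac \cite{G14}. It was proved necessary under restrictions in \cite{GLZ}, and in general by An, Gao and Wang \cite{AGW}. Hautus criteria for mean-field systems in backward form are given by Sun, Yuan and Zuo \cite{SYZ}. Without mean-field terms, approximate controllability was characterized through an invariant subspace by Buckdahn, Quincampoix and Tessitore \cite{BQT} and Goreac \cite{G08}. L\"u and Wang \cite{LW} have recently classified approximate, null and exact controllability by means of this subspace. None of the criteria in \cite{AGW,LW} depends on $T$. Our main concern is what happens when the subspace is nontrivial, so that all the properties classified in \cite{LW} fail.

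For laws, the closest result is that of \cite[Section 5]{GLZ}. There $B_1=D_1=0$ and $C_1=0$, so that $X(T)$ is Gaussian. All normal laws are reached if $\Rank(D_2)=d$, and under a range assumption a Kalman condition is necessary. The literature on covariance steering, e.g., Chen, Georgiou and Pavon \cite{CGP} and Liu and Tsiotras \cite{LT}, prescribes a Gaussian law or two moments and relies on a controllable drift. The Skorokhod embedding problem \cite{Obloj} allows general laws, but its classical form involves no degenerate direction of the noise. We know of no earlier characterization of ATCL for \eqref{SDE}.

Several of our tools are borrowed. The subspace $V$ below is the orthogonal complement of the one in \cite{G08,LW}, and $S$ is a strongly reachable subspace in the sense of geometric control \cite{TSH}. Section \ref{Sec4} uses a singular time change as in Dudley \cite{Dudley}, and the two-point decomposition behind Hall's embedding (see \cite{Obloj}). Martingales that split along prescribed directions go back at least to Aumann and Hart \cite{AH}, and correcting approximate splittings at smaller and smaller scales is in the spirit of convex integration \cite{MS}. Our hypothesis on the target, and the fact that monotone sets lie on Lipschitz graphs, are familiar from optimal transport \cite{McCann}.

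\subsection{Structure of the paper and main contributions}
Section \ref{Sec2} attaches to \eqref{SDE}, by finite linear algebra, a reduced state space $H$, a subspace $L\subset H$ of available noise directions and a reduced drift $A$. The time $T_*$ is the first $T$ for which the subspaces $e^{-tA}L$, $0\le t\le T$, \emph{cover} $H$. The Kalman condition would only ask that they span $H$.

Section \ref{Sec3} answers \textbf{Q1}: approximating two-point laws already requires two range conditions and $T\geq T_*$ (Theorem \ref{ThNec}). Section \ref{Sec4} contains the main construction and answers \textbf{Q2}. For $T\ge T_*$, the reduced system reaches exactly every centered law with finite second moment that charges no Lipschitz hypersurface (Theorem \ref{ThEmb}). Section \ref{Sec5} deals with \textbf{Q3}. Theorem \ref{ThApp} characterizes approximate controllability in law for arbitrary coefficients, with a free or a prescribed initial point. Theorem \ref{ThEx} gives exact reachability for \eqref{SDE} when the state-dependent noise can be cancelled by feedback and $T>T_*$. Without mean-field terms, this cancellation condition is shown to be necessary as well.

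\section{Preliminaries}\label{Sec2}
Transposition is denoted by $^*$, and $c$ is a constant that may change from line to line. We write $\norm{\xi}=(\E|\xi|^2)^{1/2}$ for a random vector and $\norm{\phi}_s=(\int_s^T\norm{\phi(t)}^2dt)^{1/2}$ for a process. The space $\mathbb{L}^2_{\mathbb F}(E)$ consists of the progressively measurable $E$-valued processes with $\norm{\phi}_0<\infty$. A process is \emph{centered} if $\E[\phi(t)]=0$ for almost every $t$. The set $\mathcal P_2(E)$ of laws with finite second moment carries the Wasserstein distance $\mathcal W_2$. Finally,
$$\Reach(x):=\{\PP_{X^{x,u}(T)}\ :\ u\in\mathbb{L}^2_{\mathbb F}(\R^n)\}.$$

\begin{definition}
1) The system \eqref{SDE} is \emph{approximately terminal controllable in law} (ATCL) if $\bigcup_x\Reach(x)$ is dense in $\mathcal P_2(\R^d)$. It is \emph{approximately controllable in law} (ACL) if $\Reach(x)$ is dense for every $x$.

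2) A \emph{Lipschitz hypersurface} of a $k$-dimensional space is the graph, in some linear coordinates, of a Lipschitz function of $k-1$ variables (a point if $k=1$). A measure is \emph{regular} if it vanishes on all Lipschitz hypersurfaces.
\end{definition}
Absolutely continuous laws are regular, and regularity is preserved by surjective affine maps. A regular law in $\mathcal P_2$ has an invertible covariance matrix.

Put $\hat A=A_1+A_2$, and define $\hat B,\hat C,\hat D$ likewise. With $m=\E[X]$, $\tilde X=X-m$, $\bar u=\E[u]$ and $\tilde u=u-\bar u$, the system reads
\begin{equation}\label{split}
\dot m=\hat Am+\hat B\bar u,\qquad
d\tilde X=(A_1\tilde X+B_1\tilde u)dt+(C_1\tilde X+D_1\tilde u+\hat Cm+\hat D\bar u)dW,
\end{equation}
with $m(0)=x$ and $\tilde X(0)=0$. The deterministic control $\bar u$ and the centered control $\tilde u$ can be chosen separately. Starting from $V_0=S_0=\{0\}$, define
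\begin{align*}
V_{k+1}&:=\{A_1y+B_1w\ :\ y\in V_k,\ w\in\R^n,\ C_1y+D_1w\in V_k\},& V&:=V_d,\\
S_{k+1}&:=\{\hat Ay+\hat Bw\ :\ y\in S_k,\ w\in\R^n,\ \hat Cy+\hat Dw\in V\},& S&:=S_d.
\end{align*}
Both sequences of subspaces increase, and they are constant from the index $d$ on. Let $\Pi$ be the orthogonal projection onto $H:=V^\perp$, and set
$$L:=\Pi\big(C_1V+\Range(D_1)\big)\subset H.$$
The two range conditions announced above are
\begin{align}
\Range(C_1)&\subset V+C_1V+\Range(D_1),\tag{R1}\label{R1}\\
\Range(\hat C)&\subset V+\hat CS+\Range(\hat D).\tag{R2}\label{R2}
\end{align}
By the definition of $V$, the vector $\Pi(A_1y+B_1w)$ vanishes on the kernel of the linear map $\Lambda(y,w):=(\Pi y,\Pi(C_1y+D_1w))$. Hence there are linear maps $A,K:H\to H$ such that
\begin{equation}\label{factor}
\Pi(A_1y+B_1w)=A\Pi y+K\Pi(C_1y+D_1w),\qquad y\in\R^d,\ w\in\R^n.
\end{equation}
Under \eqref{R1}, the range of $\Lambda$ is exactly $H\times L$, so $A$ is uniquely determined. We then define
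\begin{equation}\label{Tstar}
L_t:=e^{-tA}L,\qquad T_*:=\inf\Big\{T\geq0\ :\ \bigcup_{0\le t\le T}L_t=H\Big\}\in[0,\infty].
\end{equation}
For each $a\in H$ the set $\{t:a\in L_t\}$ is closed, so the infimum is attained when it is finite.

We close the section with two elementary estimates. The first is the usual a priori bound for backward equations.

\begin{lemma}\label{LemBSDE}
Let $dR=f\,dr+\zeta\,dW$ on $[s,t]\subset[0,T]$, where $R(s)$, $f$ and $\zeta$ are square integrable and $\norm{f(r)}\le\lambda(\norm{R(r)}+\norm{\zeta(r)})$ a.e. Then, with $c$ depending only on $\lambda$ and $T$,
$$\sup_{s\le r\le t}\norm{R(r)}^2+\int_s^t\norm{\zeta(r)}^2dr\le c\norm{R(t)}^2.$$
\end{lemma}
\begin{proof}
It\^o's formula gives $\frac{d}{dr}\norm{R}^2\geq-2(\lambda+\lambda^2)\norm{R}^2+\frac12\norm{\zeta}^2$. Apply Gronwall's inequality.
\end{proof}

Let $\mathfrak C$ be the middle-thirds Cantor set built on $[-1,1]$. It contains $\pm1$.

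\begin{lemma}\label{LemGauss}
There is $c_0>0$ with the following property. If $\alpha$ is a real random variable and $\beta$ a real process on $[s,T]$, both square integrable and $\F_s$-measurable, then
$$\Big\Vert\dist\Big(\alpha+\int_s^T\beta\,dW,\ \mathfrak C\Big)\Big\Vert\geq c_0\norm{\beta}_s.$$
\end{lemma}
\begin{proof}
Given $\F_s$, the variable is normal with mean $\alpha$ and variance $\sigma^2=\int_s^T\beta^2dt$. If $\sigma>0$, its density on $[\alpha,\alpha+\sigma]$ is at least $1/(5\sigma)$. Any interval of length $\sigma$ contains an interval of length $\sigma/18$ that misses $\mathfrak C$. So the distance exceeds $\sigma/54$ with conditional probability at least $1/270$.
\end{proof}

\section{\textbf{Q1.} Three obstructions and a minimal time}\label{Sec3}
To a trajectory of \eqref{SDE} we associate
$$Y:=\Pi\tilde X,\qquad z:=\Pi(C_1\tilde X+D_1\tilde u),\qquad g:=\Pi(\hat Cm+\hat D\bar u).$$
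The processes $Y$ and $z$ are centered and $g$ is deterministic. By \eqref{split} and \eqref{factor},
\begin{equation}\label{Yeq}
dY=(AY+Kz)dt+(z+g)dW,\qquad Y(0)=0.
\end{equation}
Since $\norm{z+g}^2=\norm{z}^2+|g|^2$, Lemma \ref{LemBSDE} yields
\begin{equation}\label{Yest}
\sup_{t\le T}\norm{Y(t)}+\norm{z}_0+\norm{g}_0\le c\norm{Y(T)}.
\end{equation}

\begin{theorem}\label{ThNec}
Suppose that every law $\frac12(\delta_y+\delta_{y'})$, with $y,y'\in\R^d$, lies in the closure of $\bigcup_x\Reach(x)$. Then \eqref{R1} and \eqref{R2} hold, and $T\geq T_*$. If every Dirac mass lies in the closure of $\Reach(0)$, then $S=\R^d$.
\end{theorem}
\begin{proof}
\emph{Step 1: Dirac masses.} Fix $y\in\R^d$ and trajectories with $\norm{X^j(T)-y}\to0$. By \eqref{Yest}, $\norm{g^j}_0\to0$. Let $\Pi'$ be the orthogonal projection onto $S^\perp$. As for \eqref{factor}, the definition of $S$ gives linear maps $A',K'$ with
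$$\frac{d}{dt}\Pi'm^j=A'\Pi'm^j+K'g^j.$$
Therefore $\Pi'm^j(t)\to e^{(t-T)A'}\Pi'y$ uniformly. If $h$ is orthogonal to the right-hand side of \eqref{R2}, then $h^*g^j=h^*\hat C\Pi'm^j$. It follows that $h^*\hat Ce^{(t-T)A'}\Pi'y=0$ for all $t$, and $t=T$ gives $h^*\hat Cy=0$. This proves \eqref{R2}. If all the trajectories start from $0$, the limit at $t=0$ gives $\Pi'y=0$, which proves the last assertion.

In the next two steps we use the targets $\frac12(\delta_a+\delta_{-a})$, with $a\in H$. For every $\varepsilon>0$ they provide a trajectory and a random sign $\eta\in\{-1,1\}$ such that
\begin{equation}\label{twopoint}
\norm{Y(T)-\eta a}\le\varepsilon.
\end{equation}

\emph{Step 2: condition \eqref{R1}.} If it fails, there is $\ell\in H$, orthogonal to $L$, with $\gamma:=C_1^*\ell\neq0$. Then $\ell^*D_1=0$ and $\gamma\in H$, so $\ell^*z=\gamma^*Y$. Choose $a\in H$ with $\ell^*a=1$ and $\gamma^*a\ne0$, and put $P=I-a\ell^*$. For small $\tau>0$, let $s=T-\tau$ and take \eqref{twopoint} with $\varepsilon=\tau$. All the constants below are independent of $\tau$, and remainders are measured in $\norm{\cdot}$.

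By \eqref{Yest}, $\norm{Y(t)}\le c$. Hence $\Xi:=\int_s^T|AY+Kz|dt$ satisfies $\norm{\Xi}\le c(\tau+\sqrt\tau\norm{z}_s)$. We have
$$\int_s^TP(z+g)dW=\Theta-\E[\Theta\mid\F_s],\qquad \Theta:=PY(T)-\int_s^TP(AY+Kz)dt.$$
Since $Pa=0$, we have $PY(T)=O(\tau)$, and thus $\norm{Pz}_s+\norm{Pg}_s\le c(\tau+\sqrt\tau\norm{z}_s)$. On the other hand $z=Pz+a\gamma^*Y$. For small $\tau$ we conclude that
$$\norm{z}_s=O(\sqrt\tau),\qquad\norm{\Xi}=O(\tau),\qquad\norm{Pg}_s=O(\tau).$$
Applying $\ell^*$ to \eqref{Yeq} now gives
\begin{equation}\label{etaeq}
\eta=\ell^*Y(s)+\int_s^T\big(\gamma^*Y(t)+\ell^*g(t)\big)dW(t)+O(\tau).
\end{equation}
The integral of $\gamma^*Y$ is $O(\sqrt\tau)$ and $\eta\in\mathfrak C$, so Lemma \ref{LemGauss} shows that $\norm{\ell^*g}_s=O(\sqrt\tau)$. Hence $\norm{z+g}_s=O(\sqrt\tau)$, and $Y(t)-Y(s)=O(\sqrt\tau)$ uniformly on $[s,T]$. We may therefore replace $Y(t)$ by $Y(s)$ in \eqref{etaeq}. A second use of Lemma \ref{LemGauss}, together with $\E[Y(s)]=0$, yields
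$$\sqrt\tau\norm{\gamma^*Y(s)}\le\norm{\gamma^*Y(s)+\ell^*g}_s=O(\tau).$$
This is impossible as $\tau\to0$, because $\norm{\gamma^*Y(s)}=|\gamma^*a|+O(\sqrt\tau)$.

\emph{Step 3: the horizon.} By \eqref{R1}, $z$ takes its values in $L$. If $T<T_*$, there is a solution of $\dot a=Aa$ with $a(t)\notin L$ for all $t\in[0,T]$. Rescaling the component of $a(t)$ orthogonal to $L$, we obtain a smooth $\ell(t)\perp L$ with $\ell(t)^*a(t)=1$. Put $P(t)=I-a(t)\ell(t)^*$ and $R=PY$. Then $Pz=z$, and differentiating $Pa=0$ gives $(\dot P+PA)a=0$. As $Y-R$ is a multiple of $a$,
$$dR=\big((\dot P+PA)R+PKz\big)dt+(z+Pg)dW.$$
Take \eqref{twopoint} with the vector $a(T)$. Then $R(T)=O(\varepsilon)$, and Lemma \ref{LemBSDE} gives $\norm{z}_0=O(\varepsilon)$. By \eqref{Yeq},
$$\eta=\int_0^T\beta\,dW+O(\varepsilon),\qquad\beta(t):=\ell(T)^*e^{(T-t)A}g(t).$$
The function $\beta$ is deterministic. It\^o's isometry gives $\norm{\beta}_0=1+O(\varepsilon)$, while Lemma \ref{LemGauss} gives $\norm{\beta}_0=O(\varepsilon)$. This is a contradiction.
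\end{proof}

The next result describes $T_*$. The absence of real roots in item 3) is also the condition met in controllability with positive controls \cite{SY}.

\begin{prop}\label{PropT}
1) $T_*=0$ if and only if $L=H$.

2) If $L$ has codimension at least two in $H$, then $T_*=\infty$.

3) Let $L=\{y\in H:\ell^*y=0\}$ with $\ell\in H\setminus\{0\}$, and let $\chi$ be the monic polynomial of least degree such that $\ell^*\chi(A)=0$. Then $T\geq T_*$ if and only if every real solution of $\chi(d/dt)f=0$ has a zero in $[0,T]$. The time $T_*$ is finite if and only if $\chi$ has no real root. In that case, listing the roots with multiplicity as $\alpha_j\pm i\omega_j$, $\omega_j>0$,
$$\max_j\frac{\pi}{\omega_j}\le T_*\le\sum_j\frac{\pi}{\omega_j}.$$
\end{prop}
\begin{proof}
1) holds because the infimum is attained. In 2), the image of the smooth map $\R\times L\ni(t,v)\mapsto e^{-tA}v$ is Lebesgue negligible in $H$.

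3) We have $a\in L_t$ if and only if $f_a(t):=\ell^*e^{tA}a$ vanishes. The rows $\ell^*A^k$, $k<\deg\chi$, are independent, so the $f_a$ are all the real solutions of $\chi(d/dt)f=0$. A real root gives a solution without zeros. The translates of $e^{\alpha_jt}\sin(\omega_jt)$ give the lower bound. If there is no real root, the entire function
$$\psi(\lambda):=\prod_j\big(1+e^{(\lambda-\alpha_j)\pi/\omega_j}\big)$$
is divisible by $\chi$, so $\ell^*\psi(A)a=0$. Expanding the product, we find a vanishing combination, with positive coefficients, of values of $f_a$ on $[0,\sum_j\pi/\omega_j]$. Hence $f_a$ has a zero there.
\end{proof}

\section{\textbf{Q2.} Exact embedding with a hyperplane of noise}\label{Sec4}
In this section $H\neq\{0\}$ may be any Euclidean space, $L$ any subspace, and $A,K$ any linear maps on $H$. The time $T_*$ is given by \eqref{Tstar}.

\begin{theorem}\label{ThEmb}
Let $T>0$ satisfy $T\geq T_*$. For every centered regular $\mu\in\mathcal P_2(H)$ there is a centered $z\in\mathbb{L}^2_{\mathbb F}(L)$ such that the solution of
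\begin{equation}\label{red}
dY=(AY+Kz)dt+z\,dW,\qquad Y(0)=0,
\end{equation}
satisfies $\PP_{Y(T)}=\mu$.
\end{theorem}

Thus a backward equation with a prescribed terminal law, of the kind introduced in \cite[Section 5.4]{GLZ} for normal laws, is solvable even under the constraint $z\in L$.

We work with
$$M(t):=e^{-tA}Y(t)=\int_0^te^{-rA}(Kz\,dr+z\,dW).$$
Since $e^{TA}$ is invertible, it suffices to obtain $\PP_{M(T)}=\mu$. By Proposition \ref{PropT} we can write $L=\{y:\ell^*y=0\}$, with $\ell=0$ if $L=H$. Then $L_t$ is the kernel of $\ell_t(y):=\ell^*e^{tA}y$.

One sweep of $L_t$ is enough to approximate $\mu$. The difficulty is to remove the error afterwards, when the hyperplane has almost no time left to turn. For this purpose we cut $\mu$ into small pieces, each made of two clusters aligned with a later position of the hyperplane. The process first goes near the barycenters of the pieces, and the error is absorbed by slightly changing the pieces. We then repeat the construction inside each piece.

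\subsection{What can one do in a single sweep?}
A \emph{move} on $I=[s,t]\subset[0,T]$, $s<t$, is a centered, square-integrable, $L$-valued process $z$ on $I$ that is a non-anticipating functional of two \emph{inputs}. These are the increments of $W$ on $I$, and a uniform variable known at time $s$ and independent of these increments. The uniform variable can be split into as many independent copies as needed; in the end it will be read from earlier increments of $W$. The \emph{displacement} $\Delta:=\int_Ie^{-rA}(Kz\,dr+z\,dW)$ satisfies, by Lemma \ref{LemBSDE},
\begin{equation}\label{energy}
\E[\Delta]=0,\qquad\E\int_I|z|^2dr\le c\,\E|\Delta|^2,
\end{equation}
with $c$ depending only on $A,K,T$.

Suppose that a move is selected from a countable list by a variable known at time $s$ and independent of the inputs. Conditioning on this variable shows that the inequality in \eqref{energy} persists. If $\E|\Delta|^2<\infty$, the selected process is again centered and $\E[\Delta]=0$.

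\begin{lemma}\label{LemSplit}
Let $r\in[0,T]$, $e\in L_r$ and $\alpha,\beta,\varepsilon>0$. On every interval $[s,t]\subset[0,T]$, $s<t$, contained in a small enough neighborhood of $r$, there is a move with $|\Delta-Ne|\le\varepsilon$ a.s., where $N\in\{\alpha,-\beta\}$ is a function of the inputs and has mean zero.
\end{lemma}
\begin{proof}
Put $v=e^{rA}e\in L$. Draw a fair sign $\sigma$ from the uniform variable. Then $B=\sigma(W-W(s))$ is a Brownian motion independent of $\sigma$. Let $\phi(\theta)=(t-\theta)^{-1/2}$. As $\int_s^t\phi^2=\infty$, the martingale $\int_s^\cdot\phi\,dB$ leaves $(-\beta,\alpha)$ at a time $\tau<t$. Let $N(\cdot)$ be this martingale stopped at $\tau$, put $N=N(t)$, and set
$$z(\theta):=\sigma\phi(\theta)\mathbf 1_{\{\theta<\tau\}}v.$$
This process is centered because $\tau$ is independent of $\sigma$, and $\E\int|z|^2=\alpha\beta|v|^2$. Integrating by parts,
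$$\Delta=Ne^{-tA}v+\int_s^tN(\theta)Ae^{-\theta A}v\,d\theta+\sigma\int_s^\tau\phi(\theta)e^{-\theta A}Kv\,d\theta.$$
The claim follows, since $N(\cdot)$ is bounded and $\int_s^t\phi=2\sqrt{t-s}$.
\end{proof}

For $I=[s,t]$ and points $a,a',y\in H$, consider the implication
\begin{equation}\label{chord}
\ell_s(a-y)>0>\ell_s(a'-y)\quad\Longrightarrow\quad a-a'\in\bigcup_{r\in I}L_r.
\end{equation}

\begin{lemma}\label{LemFinite}
Let $\kappa$ be a finitely supported law with barycenter $y$, such that \eqref{chord} holds for all $a,a'\in\supp\kappa$. For every $\varepsilon>0$ there are a move on $I$ and a function $\zeta$ of its inputs with $\PP_\zeta=\kappa$ and $|y+\Delta-\zeta|\le\varepsilon$ a.s.
\end{lemma}
\begin{proof}
Let $h=\ell_s(\cdot-y)$ and $\bar h=\int h^+d\kappa=\int h^-d\kappa$. Then
$$\kappa=\kappa|_{\{h=0\}}+\sum_{h(a)>0>h(a')}\frac{\kappa(\{a\})\kappa(\{a'\})}{\bar h}\big(h(a)\delta_{a'}-h(a')\delta_a\big),$$
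the sum being empty if $\bar h=0$. So $\kappa$ is a mixture of laws $\kappa_1,\dots,\kappa_k$ whose barycenters lie in $y+L_s$. Each of them is a Dirac mass, or sits on two points whose difference belongs to some $L_r$, $r\in I$.

Sample $\zeta$ by drawing an index $j$ and then a point from $\kappa_j$. Reveal in turn whether $j=1$, whether $j=2$, and so on, and finally reveal $\zeta$. The conditional means of $\zeta$ form a martingale from $y$ to $\zeta$. Given the past, each increment takes at most two values. All the increments but the last lie in $L_s$, and the last lies in a subspace $L_r$ determined by $j$.

Reproduce these increments successively by Lemma \ref{LemSplit}, each with accuracy $\varepsilon/k$. Use consecutive short intervals near $s$ for the first $k-1$ increments, and a later short interval in $I$ near $r$ for the last.
\end{proof}

\subsection{Cutting a law into cells}
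Let $\mu$ be a compactly supported law with barycenter $b_\mu$ and invertible covariance $\Sigma_\mu$. We write $\diam\mu$ for the diameter of its support. Its \emph{tilt} towards $y\in H$ is
$$\mu^y(da):=\big(1+\ip{\Sigma_\mu^{-1}(y-b_\mu)}{a-b_\mu}\big)\mu(da).$$
This measure has mass one and barycenter $y$. Its density is positive on $\supp\mu$ if $|y-b_\mu|\diam\mu$ is less than the smallest eigenvalue $\lambda_{\min}(\Sigma_\mu)$.

\begin{definition}
A compactly supported regular law $\mu$ is an \emph{$I$-cell with margin} $\rho>0$ if

(a) $2\rho\diam\mu<\lambda_{\min}(\Sigma_\mu)$;

(b) \eqref{chord} holds whenever $|y-b_\mu|\le2\rho$ and $a,a'$ are within distance $\rho$ of $\supp\mu$.

\noindent A random vector $\xi$ \emph{represents} this cell if $\E[\xi]=b_\mu$ and $|\xi-b_\mu|\le\rho$ a.s.
\end{definition}

We need three properties of cells.
\begin{enumerate}
\item[(C1)] If $\mu$ is an $I$-cell with margin $\rho$, so is every law $\mu'\ll\mu$ with the same barycenter that is close enough to $\mu$ in total variation.
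\item[(C2)] If $\mu$ is an $I$-cell and $\theta>0$ is small enough, then $\mu^y$ is an $I$-cell with margin $2\theta$ whenever $|y-b_\mu|\le\theta$.
\item[(C3)] Let $a_1,\dots,a_k,y_0\in H$. Assume that $\ell_s(a_i-y_0)\ne0$ for all $i$, and that $r\mapsto\ell_r(a_i-a_j)$ takes both signs on $I=[s,t]$ for $i\ne j$. Then every regular law carried by small enough balls around the $a_i$, with barycenter close enough to $y_0$, is an $I$-cell.
\end{enumerate}
In (C1) and (C2) the support does not grow and the covariance changes little. In (C3), the premise of \eqref{chord} forces $a$ and $a'$ to be near two different points $a_i,a_j$, and the intermediate value theorem gives the conclusion. If $L=H$, condition (b) is empty and every compactly supported regular law is a cell.

Call an interval $J=[s,t]$, $s<t$, \emph{admissible} if $L=H$ or if $\ell_s$ and $\ell_t$ are linearly independent. Every open interval contains an admissible one. Otherwise the hyperplane $L_t$ would be constant, by analyticity, and $T_*$ would be infinite.

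\begin{lemma}\label{LemCut}
1) Let $J$ be admissible and $\delta>0$. Every regular law is a countable mixture of $J$-cells of diameter at most $\delta$.

2) Every centered regular law in $\mathcal P_2(H)$ is a countable mixture of centered laws, each of which is an $I$-cell for some compact interval $I\subset(0,T)$.
\end{lemma}
\begin{proof}
In both cases it is enough to show that any such law $\mu$ dominates a positive multiple of a cell of the required kind. Indeed, subtract such multiples repeatedly, each time removing at least half of the supremum of the masses that could be removed. The remainders decrease to a measure that is regular, and centered in case 2). If this measure were nonzero, it would dominate such a multiple of some mass $\theta>0$. Every step would then have removed at least $\theta/2$, which is absurd.

We treat $L\ne H$. For $L=H$, the conditions involving $\ell$ are simply omitted.

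1) Let $J=[s,t]$. Let $E$ be the intersection of $\supp\mu$ with an open ball of diameter $\delta$ and of positive mass. Suppose that $\ell_s(a-a')\ell_t(a-a')\geq0$ for all $a,a'\in E$. Then
$$|(\ell_s-\ell_t)(a-a')|\le|(\ell_s+\ell_t)(a-a')|,\qquad a,a'\in E.$$
The forms $\ell_s\pm\ell_t$ are independent, so $E$ lies in a Lipschitz hypersurface. This contradicts regularity. Hence there are $a_1,a_2\in E$ with $\ell_s(a_1-a_2)\ell_t(a_1-a_2)<0$. Condition $\mu$ on a small ball around each of them and average the two laws. The result is a $J$-cell by (C3), with $y_0=(a_1+a_2)/2$.

2) Consider the convex cone $\Gamma:=\{e:\ell_r(e)\geq0\text{ for all }r\in[0,T]\}$. As $T\geq T_*$, each $e$ is annihilated by one of the nonzero forms $\ell_r$, so $\Gamma$ has no interior point. Thus $\Gamma$ lies in a linear hyperplane $E_0$. For $e\notin E_0$, the function $r\mapsto\ell_r(e)$ takes both signs on $(0,T)$.

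Since $\mu$ is centered and charges no hyperplane, $0$ is interior to the convex hull of finitely many points $a_i\in\supp\mu$. Each neighborhood of $a_i$ contains points of $\supp\mu$ outside any given finite union of affine hyperplanes. Moving the $a_i$ one at a time, we can arrange that $\ell_0(a_i)\ne0$ and that $a_i-a_j\notin E_0$ for $i\neq j$. Then (C3) applies with $y_0=0$ and $I=[s,T-s]$, for small $s>0$. Condition $\mu$ on small balls around the $a_i$. The barycenters of these laws still have $0$ in their convex hull, so a mixture of them is a centered $I$-cell.
\end{proof}

\subsection{From approximate to exact laws}
The following lemma passes from one scale to the next without changing the target law.

\begin{lemma}\label{LemStage}
Let $\mu$ be an $I$-cell with margin $\rho$, let $J$ be admissible and let $\delta>0$. Let $\xi$ represent $\mu$, be known at the beginning of $I$, and be independent of the inputs on $I$. Then one can select a move on $I$ from a countable list, using $\xi$ and an independent draw, and define a countably valued label $\iota$, known at the end of $I$, such that:

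(i) $\mu=\sum_i\PP(\iota=i)\mu_i$, where each $\mu_i$ is a $J$-cell with diameter and margin at most $\delta$;

(ii) conditionally on $\{\iota=i\}$, the vector $\xi+\Delta$ represents $\mu_i$.

\noindent In particular $|\Delta|\le\diam\mu+\rho+\delta$.
\end{lemma}
\begin{proof}
\emph{Step 1.} Fix $\varepsilon>0$. We first obtain (i) and (ii) with finitely many moves and labels, but with the equality in (i) weakened to
\begin{equation}\label{dom}
\nu:=\sum_i\PP(\iota=i)\mu_i\le(1+\varepsilon)\mu.
\end{equation}
Let $0<\delta'\le\min(\delta,\rho)$. Truncating and normalizing the mixture in Lemma \ref{LemCut}, 1), we find finitely many $J$-cells $\lambda_i$ of diameter at most $\delta'$, and weights $w_i>0$ of sum one, with $\sum_iw_i\lambda_i\le(1+\delta')\mu$. Let $b_i$ be their barycenters and $\kappa:=\sum_iw_i\delta_{b_i}$.

The $b_i$ are within distance $\delta'$ of $\supp\mu$, and $\diam\kappa\le\diam\mu$. As $\delta'\to0$, we have $b_\kappa\to b_\mu$ and $\Sigma_\kappa\to\Sigma_\mu$. By (a) and (b), for small $\delta'$ and all $y$ with $|y-b_\mu|\le2\rho$, the tilt $\kappa^y$ is a law to which Lemma \ref{LemFinite} applies.

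Now let $0<\theta\le\rho$, and round $\xi$ to a finitely valued $\hat\xi$ with $|\hat\xi-\xi|\le\theta/2$. On $\{\hat\xi=y\}$, use the move of Lemma \ref{LemFinite} for $\kappa^y$, with accuracy $\theta/2$. Define $\iota$ by $\zeta=b_\iota$; if several $b_i$ coincide, draw among them in proportion to $w_i$. Then $|\xi+\Delta-b_\iota|\le\theta$. Since the tilt is affine in $y$,
\begin{equation}\label{weights}
\PP(\iota=i)=w_i\big(1+\ip{\Sigma_\kappa^{-1}(\E[\hat\xi]-b_\kappa)}{b_i-b_\kappa}\big)>0.
\end{equation}
Put $b_i':=\E[\xi+\Delta\mid\iota=i]$, so that $|b_i'-b_i|\le\theta$, and let $\mu_i$ be the tilt of $\lambda_i$ towards $b_i'$. For small $\theta$, (C2) shows that $\mu_i$ is a $J$-cell with margin $2\theta\le\delta$, and (ii) holds.

We have $|\E[\hat\xi]-b_\kappa|\le\theta+|b_\mu-b_\kappa|$. Choose first $\delta'$ and then $\theta$ small. The ratios $\PP(\iota=i)/w_i$ in \eqref{weights} and the densities $d\mu_i/d\lambda_i$ are then uniformly as close to one as we wish, which gives \eqref{dom}. Note that $|\nu-\mu|(H)\le2\varepsilon$ by \eqref{dom}, and that
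$$b_\nu=\E[\xi+\Delta]=b_\mu.$$

\emph{Step 2.} Set $\mu^{(1)}=\mu$. Suppose that $\mu^{(k)}$ is an $I$-cell with margin $\rho$ and barycenter $b_\mu$, so that $\xi$ represents it. Apply Step 1 to $\mu^{(k)}$ with some $\varepsilon_k\le1$, call the resulting law $\nu_k$, and put
$$\mu^{(k+1)}:=2\mu^{(k)}-\nu_k.$$
This is a law with barycenter $b_\mu$, absolutely continuous with respect to $\mu^{(k)}$. By (C1), it is again an $I$-cell with margin $\rho$ if $\varepsilon_k$ is small. For every $j$,
$$\mu=\sum_{k\le j}2^{-k}\nu_k+2^{-j}\mu^{(j+1)},\qquad\text{hence}\qquad\mu=\sum_{k\geq1}2^{-k}\nu_k.$$
Draw $k$ with probability $2^{-k}$, independently of everything else. Run the $k$-th construction and use the pair $(k,i)$ as the label. This gives (i) and (ii). The bound on $\Delta$ holds because $b_\mu$ and all the $b_{\mu_i}$ lie in the convex hull of $\supp\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThEmb}]
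Assume first that $\mu$ is a centered $I_0$-cell, with $I_0=[s_0,t_0]\subset(0,T)$, and let $0<\sigma<s_0$. Choose admissible intervals $I_j=[s_j,t_j]$, $j\ge1$, with $t_{j-1}<s_j<t_j<T$. Put $t_{-1}=\sigma$, and read the uniform variable for $I_j$ from $W(s_j)-W(t_{j-1})$. Set $z=0$ outside $\bigcup_jI_j$.

The vector $M(s_0)=0$ represents $\mu$. For $j=0,1,\dots$, condition on each of the countably many values of the earlier labels and apply Lemma \ref{LemStage} to the current cell, with
$$\xi=M(s_j),\qquad I=I_j,\qquad J=I_{j+1},\qquad\delta=2^{-j}.$$
This is legitimate because $M(s_j)$ and the earlier labels are $\F_{t_{j-1}}$-measurable, hence independent of the inputs on $I_j$.

The displacement on $I_j$ is bounded by $c2^{-j}$. By \eqref{energy}, the resulting centered process $z$ is square integrable, and $M(t_j)\to M(T)$ in mean square. By (i) and (ii), $\mathcal W_2(\PP_{M(t_j)},\mu)\le2^{1-j}$. Therefore $\PP_{M(T)}=\mu$. The control vanishes before $\sigma$ and is independent of $\F_\sigma$.

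In general, write $\mu=\sum_k\theta_k\mu_k$, $\theta_k>0$, as in Lemma \ref{LemCut}, 2). Choose strictly decreasing times $\sigma_k>0$, each preceding the interval attached to $\mu_k$. Let $z^k$ be the control just constructed for $\mu_k$ and $\sigma_k$. Put $\Theta_k=\theta_1+\dots+\theta_k$, and take an event $E_k$ of probability $\theta_k/\Theta_k$ determined by $W(\sigma_k)-W(\sigma_{k+1})$. The events $G_k:=E_k\setminus\bigcup_{j>k}E_j$ are disjoint, $G_k\in\F_{\sigma_k}$, and
$$\PP(G_k)=\frac{\theta_k}{\Theta_k}\prod_{j>k}\frac{\Theta_{j-1}}{\Theta_j}=\theta_k.$$
The process $z:=\sum_k\mathbf 1_{G_k}z^k$ is progressively measurable. As $G_k$ is independent of $z^k$, Lemma \ref{LemBSDE} gives
$$\norm{z}_0^2=\sum_k\theta_k\Vert z^k\Vert_0^2\le c\int|y|^2\mu(dy)<\infty.$$
By the same independence, $z$ is centered and $\PP_{M(T)}=\sum_k\theta_k\mu_k=\mu$.
\end{proof}

\section{\textbf{Q3.} Controllability in law}\label{Sec5}
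\subsection{Approximate controllability for arbitrary coefficients}
We return to \eqref{SDE} and to the notation of Section \ref{Sec2}. A duality argument lifts the trajectories of \eqref{red} to the full system.

\begin{lemma}\label{LemLift}
Assume \eqref{R1} and \eqref{R2}. Let $Y$ solve \eqref{red} with a centered $z\in\mathbb{L}^2_{\mathbb F}(L)$. Let $\xi$ be square integrable and $\F_T$-measurable, with $\Pi(\xi-\E[\xi])=Y(T)$. Then $\xi$ is a mean-square limit of terminal values of \eqref{SDE}. If $S=\R^d$, their initial point can be prescribed.
\end{lemma}
\begin{proof}
Let $\eta$ be square integrable, $\F_T$-measurable and orthogonal to all the $X^{0,u}(T)$. If $S\neq\R^d$, assume that it is also orthogonal to all the $X^{x,0}(T)$. It suffices to show that $\eta$ is orthogonal to $\xi$ and to all the $X^{x,0}(T)$.

Consider the adjoint equations
\begin{align*}
dp&=-f\,dt+q\,dW,\qquad f:=A_1^*p+C_1^*\tilde q,& p(T)&=\eta-\E[\eta],\\
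d\hat p&=-\hat f\,dt,\qquad\hat f:=\hat A^*\hat p+\hat C^*\bar q,&\hat p(T)&=\E[\eta],
\end{align*}
where $\bar q=\E[q]$ and $\tilde q=q-\bar q$. The first is a mean-field backward equation with Lipschitz driver, so it has a unique square-integrable solution \cite{BLP}. Taking expectations shows that $p$ is centered. By It\^o's formula and \eqref{split},
$$\E\ip{\eta}{X^{x,u}(T)}=\ip{\hat p(0)}{x}+\E\int_0^T\big(\ip{B_1^*p+D_1^*\tilde q}{\tilde u}+\ip{\hat B^*\hat p+\hat D^*\bar q}{\bar u}\big)dt.$$
The coefficients of $\tilde u$ and $\bar u$ must vanish. Hence, almost everywhere, for all $y\in\R^d$ and $w\in\R^n$,
\begin{align}
\ip{p}{A_1y+B_1w}+\ip{\tilde q}{C_1y+D_1w}&=\ip{f}{y},\label{id1}\\
\ip{\hat p}{\hat Ay+\hat Bw}+\ip{\bar q}{\hat Cy+\hat Dw}&=\ip{\hat f}{y}.\label{id2}
\end{align}
If $p$ stays orthogonal to $V_k$, so do $f$ and $q$, and hence $\bar q$ and $\tilde q$. Then \eqref{id1} shows that $p\perp V_{k+1}$. By induction, all these processes take values in $H$. In the same way, \eqref{id2} shows that $\hat p$ and $\hat f$ are orthogonal to $S$.

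If $S=\R^d$, this gives $\hat p=0$. Otherwise $\hat p(0)=0$ by assumption. By \eqref{R2}, for each $y$ there are $y'\in S$ and $w$ with $\hat C(y-y')+\hat Dw\in V$. Then \eqref{id2} gives $\ip{\hat f}{y}=\ip{\hat p}{\hat A(y-y')+\hat Bw}$. Letting $y$ run through a basis, we get $|\hat f|\le c|\hat p|$, so again $\hat p=0$. In both cases $\eta\perp X^{x,0}(T)$ for all $x$, and $\eta=p(T)$ is centered and $H$-valued.

Finally, by \eqref{R1} and \eqref{factor}, the identity \eqref{id1} becomes
$$\ip{p}{Ay+Kv}+\ip{\tilde q}{v}=\ip{f}{y},\qquad(y,v)\in H\times L.$$
It\^o's formula yields $\E\ip{\eta}{\xi}=\E\ip{p(T)}{Y(T)}=\E\int_0^T\ip{\bar q}{z}dt=0$.
\end{proof}

\begin{theorem}\label{ThApp}
Let $T>0$ and let the coefficients of \eqref{SDE} be arbitrary. The following are equivalent:

(i) the system is ATCL;

(ii) every law $\frac12(\delta_y+\delta_{y'})$, $y,y'\in\R^d$, lies in the closure of $\bigcup_x\Reach(x)$;

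(iii) \eqref{R1} and \eqref{R2} hold, and $T\geq T_*$.

\noindent Moreover, the system is ACL if and only if \eqref{R1} holds, $S=\R^d$ and $T\geq T_*$.
\end{theorem}
\begin{proof}
Clearly (i) implies (ii). Theorem \ref{ThNec} shows that (ii) implies (iii), and that the conditions for ACL are necessary. Since $S=\R^d$ implies \eqref{R2}, we may assume (iii) for both converse statements. If $H=\{0\}$, Lemma \ref{LemLift} applies to every $\xi$ and we are done.

If $H\ne\{0\}$, the finitely supported laws $\sum_iw_i\delta_{x_i}$ with distinct $\Pi x_i$ are dense in $\mathcal P_2(\R^d)$. Fix one, with barycenter $b$. For small $\varepsilon$, the balls $O_i\subset H$ with centers $\Pi(x_i-b)$ and radius $\varepsilon$ are disjoint. The mixture of the uniform laws on the $O_i$, with weights $w_i$, is centered and regular. By Theorem \ref{ThEmb} it is the law of some $Y(T)$. On $\{Y(T)\in O_i\}$, put
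$$\xi:=Y(T)+\Pi b+(I-\Pi)x_i.$$
Then $\Pi(\xi-\E[\xi])=Y(T)$, and $|\xi-x_i|\le\varepsilon$ on this event, which has probability $w_i$. Lemma \ref{LemLift} completes the proof.
\end{proof}

\subsection{Exact controllability to regular laws}
The state-dependent noise can be cancelled by feedback when
\begin{equation}\tag{R0}\label{R0}
\Range(C_1)\subset\Range(D_1),\qquad\Range(C_1+C_2)\subset\Range(D_1+D_2).
\end{equation}
This condition implies \eqref{R1} and \eqref{R2}. It holds, for instance, whenever $C_1=C_2=0$.

\begin{theorem}\label{ThEx}
1) Assume \eqref{R0}. Suppose that $T>T_*$, or that $T=T_*>0$ and $V=\{0\}$. Then every regular $\mu\in\mathcal P_2(\R^d)$ belongs to $\Reach(x)$ for some $x$. If in addition $S=\R^d$, it belongs to $\Reach(x)$ for every $x$.

2) Conversely, let the coefficients be arbitrary, and suppose that $\bigcup_x\Reach(x)$ contains all the regular laws in $\mathcal P_2(\R^d)$. Then $\Range(C_1)\subset\Range(D_1)$ and $T\geq T_*$. In particular, \eqref{R0} is necessary when $C_2=0$ and $D_2=0$.
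\end{theorem}
\begin{proof}
1) Choose matrices $F,\hat F$ with $C_1+D_1F=0=\hat C+\hat D\hat F$. In \eqref{split}, replace $\tilde u$ by $F\tilde X+\tilde u$ and $\bar u$ by $\hat Fm+\bar u$. This changes neither the reachable laws nor $V,S,L,A,K$. We may thus assume that $C_1=\hat C=0$, and then $L=\Range(\Pi D_1)$.

\emph{Step 1: the subspace $V$.} We claim that the system $dv=(A_1v+B_1w)dt+D_1w\,dW$ can be driven from any point of $V$ to $0$, in any positive time, by a square-integrable control (compare \cite[Theorem 4]{LW}). Let $V_0'=\{0\}$, and let $V'_{k+1}$ be the smallest $A_1$-invariant subspace containing $\{B_1w:D_1w\in V_k'\}$. These subspaces increase, and $V_k\subset V'_k$.

Suppose that the claim holds for the points of $V_k'$. By expanding in a basis, it also holds for square-integrable random initial states in $V'_k$. Start from a point of $V'_{k+1}$. By Kalman's theorem, a deterministic control with $D_1w\in V_k'$ brings $\E[v]$ to $0$ in half of the allotted time. At that moment the state is a stochastic integral with values in $V_k'$, and the second half brings it to $0$. The claim follows by induction.

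\emph{Step 2: the mean.} If $V\neq\{0\}$, choose $0<T_1<T_2<T$ with $T_1\geq T_*$. If $V=\{0\}$, take $T_1=T_2=T$. Let $b$ be the barycenter of $\mu$. For a free initial point, take $\bar u=0$ and $x=e^{-T\hat A}b$.

Since $\hat C=0$, the space $S$ is the reachable space of $\dot m=\hat Am+\hat B\bar u$ under the constraint $\hat D\bar u\in V$. If $S=\R^d$, we can therefore steer $m$, under this constraint, from any $x$ to $e^{(T_1-T)\hat A}b$ at time $T_1$. We then set $\bar u=0$. In both cases $m(T)=b$, $g=0$, and $\bar u$ vanishes after $T_1$.

\emph{Step 3: the centered state.} Let $\mu'$ be the image of $\mu$ under $y\mapsto e^{(T_2-T)A_1}(y-b)$. If $H\neq\{0\}$, apply Theorem \ref{ThEmb} on $[0,T_1]$ to the image of $\mu'$ under $e^{(T_1-T_2)A}\Pi$; otherwise take $z=0$. Extend $z$ by $0$ to $[0,T_2]$, and choose $\tilde u$ linear in $z$ with $\Pi D_1\tilde u=z$. By \eqref{Yeq}, $\Pi\tilde X(T_2)$ is $\F_{T_1}$-measurable and its law is the image of $\mu'$ under $\Pi$. If $V=\{0\}$, we are done.

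Otherwise, use $W(T_2)-W(T_1)$ and the disintegration of $\mu'$ along $\Pi$ to construct an $\F_{T_2}$-measurable $\xi$ with law $\mu'$ and $\Pi\xi=\Pi\tilde X(T_2)$. In a basis $(e_j)$ of $V$,
$$\tilde X(T_2)-\xi=\sum_j\alpha_je_j,\qquad\E[\alpha_j]=0.$$
By Step 1, there is a control $w_j$, independent of $\F_{T_2}$, that drives $e_j$ to $0$ on $[T_2,T]$. On this interval take $\tilde u=\sum_j\alpha_jw_j$, which is centered and square integrable. Then $X(T)=b+e^{(T-T_2)A_1}\xi$ has law $\mu$.

2) Let $\ell\ne0$ satisfy $\ell^*D_1=0$, and put $\gamma=C_1^*\ell$. Use $\ell^*y$ as first coordinate on $\R^d$. Let $\mu$ be the product of the Cantor measure on $\mathfrak C$ with the uniform law on a $(d-1)$-dimensional cube. Balls of radius $r$ have mass at most $cr^{d-1+\log2/\log3}$, so $\mu$ is regular.

Take a trajectory with $\PP_{X(T)}=\mu$, and let $s=T-\tau$. The drift is square integrable and $\tilde X$ is mean-square continuous. Hence, as $\tau\to0$,
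$$\ell^*X(T)=\ell^*X(s)+\int_s^T\Big(\gamma^*\tilde X(s)+\ell^*\big(\hat Cm(t)+\hat D\bar u(t)\big)\Big)dW(t)+o(\sqrt\tau).$$
The left-hand side lies in $\mathfrak C$. Since $\tilde X(s)$ is centered, Lemma \ref{LemGauss} gives $\sqrt\tau\Vert\gamma^*\tilde X(s)\Vert=o(\sqrt\tau)$, so that $\gamma^*\tilde X(T)=0$. As $\mu$ charges no hyperplane, $\gamma=0$. This proves the range inclusion. Regular laws are dense, so $T\geq T_*$ by Theorem \ref{ThApp}.
\end{proof}

\subsection{How does this differ from a Kalman condition?}
\begin{example}\label{Ex1}
For $\omega\geq0$, consider
$$dX_1=X_2\,dt,\qquad dX_2=-\omega^2X_1\,dt+u\,dW.$$
Here $V=\{0\}$, $L=\{0\}\times\R$ and $\chi(\lambda)=\lambda^2+\omega^2$. The pair $(A_1,D_1)$ satisfies the Kalman condition for every $\omega$. For $\omega=0$, the system is ATCL at no horizon. For $\omega>0$, Proposition \ref{PropT} gives $T_*=\pi/\omega$. Before this time the reachable laws are not even dense. From this time on, all regular laws in $\mathcal P_2(\R^2)$ are reached exactly.

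Some restriction on the target is unavoidable. Suppose that $X(T)$ is carried by a line. The martingale $e^{(T-t)A_1}X(t)$ then stays on that line. Its diffusion coefficient is $e^{(T-t)A_1}D_1u(t)$, and $e^{(T-t)A_1}D_1$ is parallel to the line at only finitely many times. Hence $u=0$, and $X(T)$ is constant.
\end{example}

\begin{example}
Without mean-field terms, an induction gives $V_k\subset S_k\subset V$, so $S=V$. Then ACL means $V=\R^d$, which is the approximate controllability criterion of \cite{G08,LW} and does not involve $T$. A positive minimal time for a \emph{prescribed} initial point is therefore a mean-field effect. It occurs for
$$dX_1=X_2\,dt,\qquad dX_2=(-X_1+\E[u])dt+(u-\E[u])dW.$$
Both conditions in \eqref{fullrank} fail, while $V=\{0\}$, $S=\R^2$ and $T_*=\pi$. Every point can be steered exactly to every regular law in $\mathcal P_2(\R^2)$ if and only if $T\geq\pi$.
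\end{example}

\section{Conclusions}
For constant coefficients and scalar noise, approximate controllability in law of \eqref{SDE} is decided by linear algebra and by the zeros of the solutions of one scalar differential equation. Under \eqref{R0} and beyond the minimal time, every regular law with finite second moment is reached exactly. We have not decided exact reachability at $T=T_*$ when $V\neq\{0\}$, nor whether the second inclusion in \eqref{R0} is needed. With several Brownian motions, the directions available for splitting form a cone rather than a subspace, and our criterion does not cover that case.

\begin{thebibliography}{99}
\bibitem{AGW} M. An, R. Gao, Y. Wang, Minimal norm control problems for linear mean-field control systems, arXiv:2610.17825, 2026.
\bibitem{AH} R. J. Aumann, S. Hart, Bi-convexity and bi-martingales, \emph{Israel J. Math.} 54 (1986), 159--180.
\bibitem{BLP} R. Buckdahn, J. Li, S. Peng, Mean-field backward stochastic differential equations and related partial differential equations, \emph{Stochastic Process. Appl.} 119 (2009), 3133--3154.
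\bibitem{BQT} R. Buckdahn, M. Quincampoix, G. Tessitore, A characterization of approximately controllable linear stochastic differential equations, in \emph{Stochastic Partial Differential Equations and Applications VII}, Chapman \& Hall/CRC, 2006, 53--60.
\bibitem{CGP} Y. Chen, T. Georgiou, M. Pavon, Optimal steering of a linear stochastic system to a final probability distribution, arXiv:1408.2222, and Part II, arXiv:1410.3447, 2014.
\bibitem{Dudley} R. M. Dudley, Wiener functionals as It\^o integrals, \emph{Ann. Probab.} 5 (1977), 140--141.
\bibitem{G08} D. Goreac, A Kalman-type condition for stochastic approximate controllability, \emph{C. R. Math. Acad. Sci. Paris} 346 (2008), 183--188.
\bibitem{G14} D. Goreac, Controllability properties of linear mean-field stochastic systems, \emph{Stoch. Anal. Appl.} 32 (2014), 280--297.
\bibitem{GLZ} D. Goreac, J. Li, X. Zhang, Controllability concepts for mean-field dynamics with reduced-rank coefficients, arXiv:2503.14278, 2025.
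\bibitem{LT} F. Liu, P. Tsiotras, Optimal covariance steering for continuous-time linear stochastic systems with multiplicative noise, arXiv:2206.11735, 2022.
\bibitem{LW} Q. L\"u, Y. Wang, A unified Kalman-type classification of controllability for linear stochastic systems, arXiv:2610.14975, 2026.
\bibitem{McCann} R. J. McCann, Existence and uniqueness of monotone measure-preserving maps, \emph{Duke Math. J.} 80 (1995), 309--323.
\bibitem{MS} S. M\"uller, V. \v{S}ver\'ak, Convex integration for Lipschitz mappings and counterexamples to regularity, \emph{Ann. of Math.} 157 (2003), 715--742.
\bibitem{Obloj} J. Ob{\l}\'oj, The Skorokhod embedding problem and its offspring, \emph{Probab. Surv.} 1 (2004), arXiv:math/0401114.
\bibitem{Peng} S. Peng, Backward stochastic differential equation and exact controllability of stochastic control systems, \emph{Progr. Natur. Sci.} 4 (1994), 274--284.
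\bibitem{SY} S. H. Saperstone, J. A. Yorke, Controllability of linear oscillatory systems using positive controls, \emph{SIAM J. Control} 9 (1971), 253--262.
\bibitem{SYZ} J. Sun, L. Yuan, X. Zuo, Exact controllability of backward-structured mean-field SDEs: Hautus criteria and initial-time dichotomy, arXiv:2609.23072, 2026.
\bibitem{TSH} H. L. Trentelman, A. A. Stoorvogel, M. Hautus, \emph{Control Theory for Linear Systems}, Springer, 2001.
\end{thebibliography}

\end{document}
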